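# Inverse Parametric Optimization over a Horizon: Hybrid System Models with Polylogarithmically Many Constraints per Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous piecewise affine dynamics can be written as a linear image of the solution to a convex parametric quadratic program. Optimal control problems currently contain one copy of this program per stage. We show that the stages can share their constraints. For dynamics on a polytope of fixed dimension with $q\ge2$ distinct affine pieces, a single strictly convex program generates all stages exactly with $O(\log^{10}q)$ sparse constraints per stage, once the horizon exceeds a polynomial in $q$. A stage modeled on its own can require order $\sqrt q$ constraints. For linear complementarity models without a convexity requirement, the optimal size per stage is $\Theta(\log q)$ in fixed dimension as the horizon tends to infinity. In arbitrary dimension we determine both limiting sizes up to a polynomial, for every such system. The results concern model size, not solution time.

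## I. INTRODUCTION

An inverse parametric optimization problem starts from a function $f$ and asks for an optimization problem that produces it. We consider parametric quadratic programs (PQPs)

$$\hat f(p)=\arg\min_z\ \tfrac12z^\top Qz+p^\top Rz+s^\top z\quad\text{s.t.}\quad Fz+Gp\le h,\tag{1}$$

with $Q\succ0$. We say that (1) *generates* $f$ if $f=T\hat f$ on the domain of $f$ for a fixed matrix $T$. Hempel, Goulart and Lygeros [1] showed that every continuous piecewise affine (PWA) function with values in $\mathbb R^n$ can be generated in this way. If its $n_r$ regions form a regular subdivision, then $2nn_r$ constraints suffice.

In control applications, $f$ is the transition map of a hybrid system and $p$ collects the state and the input. The optimality conditions of (1) form a linear complementarity (LC) model [2] with one complementarity variable per constraint, and [1] takes this number as the measure of model complexity. An optimal control problem with horizon $N$ contains $N$ copies of the model, hence $2nn_rN$ complementarity variables. All copies encode the same function. It is therefore natural to ask whether the horizon and the number of regions really have to be multiplied.

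Earlier constructions treat one stage at a time. Convex liftings reduce the number of decision variables [3]. Mixed logical dynamical models [4] can be written with logarithmically many binary variables, but retain a sign-constrained continuous variable for each vertex [5]. Networks of rectified linear units can be converted to PQPs [6]. They need $O(n_r)$ units for scalar functions of two variables [7] and $O(\sqrt{n_r})$ units for functions of one variable [8]; see [9] for a related square-root bound for polygons. In general, no stagewise construction can do better than a square root (Lemma 1). For linear descriptions of polytopes, it was recently shown that a Cartesian product can be cheaper than its factors taken separately [10].

In this paper, we show that the cost per stage drops exponentially when the stages are modeled together. Theorem 1 gives a strictly convex PQP with polylogarithmically many constraints per stage, for any polyhedral partition and in any fixed dimension. Theorem 2 gives the exact order for LC models. Corollary 1 shows that, in the limit of long horizons, convexity costs at most a polynomial in any dimension.

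Savings from evaluating a Boolean function on many inputs go back to Uhlig [11], and have been studied for branching programs in [12], [13]. We borrow polynomial encodings of tables from batch codes [14] and [13], and random routing from [15]. Two obstacles are specific to the present setting. First, a PQP cannot multiply a parameter by a coefficient that it has retrieved from a table. Second, its solution is Lipschitz continuous, so it cannot decide sharply which region contains a parameter. Every stage may be undecided at once, each at a different scale, and the result must still be exact.

*Notation:* We write $a_+=\max(a,0)$ and $\mathbf 1$ for a vector of ones. Minima and inequalities of vectors are component-wise. Logarithms are to base two. The letter $c$ and the constants in $O(\cdot)$ are absolute unless the dimensions are said to be fixed.

## II. INVERSE OPTIMIZATION OVER A HORIZON

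Throughout, $\Omega\subset\mathbb R^m$ is a polytope with nonempty interior and $f:\Omega\to\mathbb R^n$ is continuous and PWA on a finite partition into full-dimensional polytopes. Its *distinct* local functions are $f_i(p)=L_ip+l_i$ for $i=1,\dots,q$, where $2\le q\le n_r$.

An *LC model* of $f$ of size $k$ is a system

$$y=Ap+Bw+a,\qquad v=Cp+Dw+b,\qquad 0\le v\perp w\ge0,\tag{2}$$

with $w\in\mathbb R^k$, that is solvable for every $p\in\Omega$ and whose solutions all satisfy $y=f(p)$. A PQP with $k$ constraints that generates $f$ gives an LC model of size $k$ [1, Sec. IV-A].

**Problem 1** (Multi-stage inverse optimization problem). Define $f^{\times N}:\Omega^N\to\mathbb R^{nN}$ by
$$f^{\times N}(p_1,\dots,p_N)=(f(p_1),\dots,f(p_N)).$$
Find the least number $\kappa_N^{\rm QP}$ of constraints in a PQP that generates $f^{\times N}$, and the least size $\kappa_N^{\rm LC}$ of an LC model of $f^{\times N}$.

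Both sequences are subadditive in $N$. Hence the *sizes per stage*
$$\bar\kappa^{\rm QP}=\lim_{N\to\infty}\kappa^{\rm QP}_N/N,\qquad \bar\kappa^{\rm LC}=\lim_{N\to\infty}\kappa^{\rm LC}_N/N$$
exist and equal the corresponding infima. Clearly $\bar\kappa^{\rm LC}\le\bar\kappa^{\rm QP}$.

Let $m_0$ and $n_0$ be the dimensions of the spaces spanned by the rows and by the columns, respectively, of all the matrices $L_i-L_1$. Set
$$\rho:=\max(m_0,\ n_0,\ \log q).$$
The following lower bounds are elementary. The second uses the transcendence argument applied to polygons in [16].

**Lemma 1** (Lower bounds).

*(i) For every $N$ we have $\kappa_N^{\rm LC}\ge N\rho$.*

*(ii) Suppose that $f$ is affine on the simplices of a triangulation with $n_v$ vertices. Suppose also that its $nn_v$ values at the vertices are algebraically independent over the field generated by the vertex coordinates. Then $k=\kappa_1^{\rm LC}$ satisfies $(k+n)(k+m+1)\ge nn_v$.*

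*Proof.* (i) Passing from $f$ to $f^{\times N}$ multiplies $m_0$, $n_0$ and $\log q$ by $N$, so we may take $N=1$. For each component in (2), choose one of $v$ and $w$ to vanish. For each of these $2^k$ patterns, the attainable pairs $(p,y)$ with $p\in\Omega$ form a convex subset of the graph of $f$. Thus $f$ is affine on the projection of this set. The projections cover $\Omega$, so $q\le2^k$.

The function $f(p)-Ap-a$ depends only on $Cp$ and takes values in the range of $B$. The rows of $L_i-L_1$ therefore lie in the row space of $C$, and the columns lie in the range of $B$. Hence $m_0,n_0\le k$.

(ii) Let $\mathbb F$ be the field generated by the vertex coordinates and the $(k+n)(k+m+1)$ data entries in (2). At a vertex $p$, some pattern defines a nonempty polyhedron over $\mathbb F$. Such a polyhedron contains a point with coordinates in $\mathbb F$, so $f(p)\in\mathbb F^n$. Comparing transcendence degrees gives the claim. $\square$

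The hypothesis of (ii) holds for almost every choice of vertex values. For $m\le2$ we have $n_v\ge q/2$, so a single stage then requires order $\sqrt q$ complementarity variables.

## III. MULTI-STAGE INVERSE QUADRATIC OPTIMIZATION FOR PWA FUNCTIONS

Our main result requires no regularity of the partition:

**Theorem 1** (Multi-stage inverse PQP solution). *Let $f:\Omega\to\mathbb R^n$ be a continuous PWA function on a polytope $\Omega\subset\mathbb R^m$ with $q\ge2$ distinct local functions, and let $\mu:=m^7\log(mnq)$. For every $N$, the function $f^{\times N}$ is generated by a PQP (1) with $Q=I$, $R=0$ and at most*
$$c\,m^3n\,\mu^{10}\,(N+2^{c\mu})$$
*constraints. Every row of $[F\ \ G]$ has at most three nonzero entries. For fixed $m$ and $n$, the number of constraints is $O\big((N+q^{c'})\log^{10}q\big)$, where $c'$ depends only on $m$.*

Before proving Theorem 1, we reduce the evaluation of $f$ to a few table lookups and show how many stages can share one table.

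### A. Circuits and search trees

A *circuit* is a finite sequence of operations. Each operation returns the maximum of two affine functions, each involving at most two inputs or earlier results. Sums, scalar multiples, positive parts and minima take $O(1)$ operations. The next lemma is essentially [6, Lem. 3].

**Lemma 2** (Circuits are PQPs). *A function computed on a polytope by a circuit with $S$ operations is generated by a PQP with $Q=I$, $R=0$ and $2S$ constraints, each with at most three nonzero coefficients.*

*Proof.* Introduce a variable $z_k$ for operation $k$, and constrain it to be at least each of the two affine functions. The values computed by the circuit are feasible. At these values, select one active constraint for each $k$ and give the other a zero multiplier. Stationarity requires the selected multipliers to satisfy
$$\nu_k=z_k+s_k+\sum_{j>k}a_{jk}\nu_j,$$
where $a_{jk}$ is the coefficient of $z_k$ in the affine function selected for operation $j$. All $z_k$ are bounded on the polytope. We can therefore choose $s_S,s_{S-1},\dots,s_1$ in turn so that every $\nu_k$ is nonnegative and uniformly bounded. The circuit values are then the unique optimizer, and $T$ selects the outputs. $\square$

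We next fix a triangulation. Rescale and translate the coordinates so that $\Omega\subseteq[0,1]^m$. Each component of $f$ is a maximum of minima of its local functions [17], and this formula extends $f$ to the whole cube.

The extension is affine on the cells of an arrangement of at most $\eta:=nq^2+2m$ hyperplanes. These are the facets of the cube and the hyperplanes on which two distinct local functions of a component agree. Triangulate the cells compatibly without new vertices [18]. The triangulation has at most $\eta^m$ vertices, $\eta^{m(m+1)}$ full-dimensional simplices and $\eta^{m^2}$ facet hyperplanes. Below, "simplex" means a full-dimensional simplex.

Put $d:=m+1$ and identify $p$ with $(p,1)\in\mathbb R^d$. Let $\mathcal C$ be the cone over the cube, and let $|x|$ denote the last coordinate of $x$. Then $0\le x\le|x|\mathbf 1$ on $\mathcal C$. Every $x\in\mathcal C$ has a unique representation
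$$x=\sum_u\lambda_u(x)\,u$$
with nonnegative coefficients supported on the vertices of one simplex. The functions $\lambda_u$ are Lipschitz and sum to $|x|$. We extend $f$ to $\mathcal C$ by $f(x):=\sum_u\lambda_u(x)f(u)$.

By [19, Thm. 1.1], the signs of any $H$ linear forms on $\mathbb R^d$ can be determined by a decision tree of depth $O(d^4\log d\log H)$ whose nodes test signs of linear forms. Apply this to the facet hyperplanes. Discard identically zero tests and then all branches for the outcome zero, and pad with the test $|x|$.

The result is a complete binary tree of depth $\ell$, where $2\le\ell=O(\mu)$. Each inner node $\beta$ carries a nonzero linear form $g_\beta$, and each leaf carries a simplex. If no $g_\beta$ vanishes at $y\in\mathcal C$, then following the signs leads to a simplex whose cone contains $y$.

### B. PWA functions from table lookups

A *token* is a vector $t=\omega(1,\beta)$ with *weight* $\omega\ge0$ and *address* $\beta\in\{0,1\}^\ell$. For $0\le\omega'\le\omega$ we have
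$$\min(t,\omega'\mathbf 1)=\omega'(1,\beta),\tag{3}$$
so the weight can be reduced with $O(\ell)$ operations.

A *lookup* in a fixed table $\varphi:\{0,1\}^\ell\to\mathbb R$ maps the token $\omega(1,\beta)$ to $\omega\varphi(\beta)$. By (3), $d$ lookups suffice to apply a linear form depending on $\beta$ to any $y\in\mathbb R^d$ with $0\le y\le\omega\mathbf 1$: use the entries of $y$ as weights and add the results.

**Lemma 3** (Exact evaluation by lookups). *The function $f$ is computed on the cube by a circuit that uses $\Lambda=O(d^3(\ell+d+n))$ lookups, always applied to tokens, and $O(\Lambda\ell)$ other operations.*

*Proof.* We subtract multiples of vertices from $x=(p,1)$ until nothing remains. The subtraction is designed to be valid for every token, and to make progress for a well-chosen one.

*Step 1: A subtraction step.* For a simplex $\sigma$, let $\lambda_u^\sigma$ be the linear forms giving coordinates in the basis of its vertices. Set $\lambda^\sigma_u=0$ for $u\notin\sigma$. Given $x\in\mathcal C$ and a token of weight $\omega$ that addresses a leaf with simplex $\sigma$, put
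$$\bar x:=\min(x,\omega\mathbf 1),\qquad E:=\sum_{u\in\sigma}(-\lambda_u^\sigma(\bar x))_++(|x|-\omega)_+.$$
There is a constant $K\ge1$, depending only on the triangulation, such that
$$|\lambda_u(x)-\lambda_u^\sigma(\bar x)|\le KE\quad\text{for all }u,\tag{4}$$
$$E\le K\max_{u\notin\sigma}\lambda_u(x)\quad\text{if }\omega\ge|x|,\tag{5}$$
where an empty maximum is zero.

To see (4), let $x^+:=\sum_{u\in\sigma}(\lambda_u^\sigma(\bar x))_+u$. Then $\|x-x^+\|_\infty\le E$ and $|\lambda_u(x^+)-\lambda_u^\sigma(\bar x)|\le E$, and $\lambda_u$ is Lipschitz. In (5) we have $\bar x=x$, and $E$ is a sublinear function of $x$ that vanishes at the vertices of $\sigma$. Applying sublinearity to $x=\sum_u\lambda_u(x)u$ gives the bound.

Now define
$$\alpha_u:=(\lambda_u^\sigma(\bar x)-2KE)_+,\qquad x':=x-\sum_{u\in\sigma}\alpha_uu.$$
If $\alpha_u>0$, then (4) gives $\alpha_u\le\lambda_u(x)-KE$. It follows that $\lambda_u(x')=\lambda_u(x)-\alpha_u\ge0$ for all $u$, and therefore
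$$f(x)=f(x')+\sum_{u\in\sigma}\alpha_uf(u).\tag{6}$$
It also follows that $\alpha_u\le|x|-(|x|-\omega)_+\le\omega$. Hence $\alpha_uu$ and $\alpha_uf(u)$ can be obtained by (3) and lookups. The whole step uses $O(d(d+n))$ lookups.

*Step 2: Progress.* Put $\gamma:=1/(3dK^2)$. Call a vertex $u$ *heavy* for $x\ne0$ if $\lambda_u(x)\ge\gamma|x|$. Every nonzero $x\in\mathcal C$ has between $1$ and $d$ heavy vertices. By (4), every $\lambda_u(x')$ is at most $3KE$, so $|x'|\le3dKE$. If $x'\ne0$, we have two conclusions.

(a) *Every heavy vertex of $x$ is heavy for $x'$.* If $\alpha_u=0$, this follows from $|x'|\le|x|$. Otherwise $\lambda_u(x')\ge KE\ge\gamma|x'|$.

(b) *If $\omega\ge|x|$, then $x'$ has a heavy vertex outside $\sigma$.* Indeed $E>0$, and (5) provides $u\notin\sigma$ with $\lambda_u(x')=\lambda_u(x)\ge E/K\ge\gamma|x'|$.

*Step 3: Finding a good token.* For points $\zeta_1,\dots,\zeta_d\in\mathcal C$ with $|\zeta_j|=1$, put
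$$y_j:=(1-\delta)x+\delta|x|\zeta_j.$$
Then $|y_j|=|x|$ and $\|y_j-x\|_\infty\le\delta|x|$. Fix $\delta\in(0,1)$ so small that $\lambda_u(y_j)>0$ whenever $u$ is heavy for $x$. We claim that the $\zeta_j$ and a constant $M$ can be chosen so that, for every $x\in\mathcal C$, some $j$ satisfies
$$|g_\beta(y_j)|\ge|x|/M\quad\text{for all inner nodes }\beta.\tag{7}$$

Suppose that $|x|=1$ and $g_{\beta_j}(y_j)=0$ for $j=1,\dots,d$. None of these forms is a multiple of $|\cdot|$. Their restrictions to the subspace $\{|x|=0\}$ are linearly dependent, so $\sum_jc_jg_{\beta_j}=c_0|\cdot|$ with $(c_1,\dots,c_d)\ne0$. Fix one such relation for each tuple of nodes. Then
$$(1-\delta)c_0+\delta\sum_jc_jg_{\beta_j}(\zeta_j)=0,$$
which is a nontrivial affine condition on the $\zeta_j$. Choose the $\zeta_j$ to violate all of these finitely many conditions. The continuous function $\max_j\min_\beta|g_\beta(y_j)|$ is then positive on the compact set $\{x\in\mathcal C:|x|=1\}$. Homogeneity gives (7).

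We run $y=y_j$ through the tree, starting from a token of weight $|x|$ and address zero. Suppose that the current token has weight $\omega$ and that its leading address bits specify the node $\beta$. Compute
$$g:=g_\beta(\min(y,\omega\mathbf 1)),\qquad\omega^\pm:=\min(\omega,M(\pm g)_+).$$
At most one of $\omega^\pm$ is nonzero. Reduce the weight to $\omega^++\omega^-$, and write $\omega^+$ in the entry for the next address bit. The result is always a token, and the whole descent uses $d\ell$ lookups.

If (7) holds, the weight remains $|x|$ and the cone of the final simplex contains $y_j$. By the choice of $\delta$, this simplex contains every heavy vertex of $x$.

*Step 4: Termination.* A *round* computes the $d$ tokens of Step 3 from the current $x$, and then applies Step 1 with each of them in turn. One of the tokens has weight $|x|$ and addresses a simplex containing all heavy vertices of $x$. When it is used, its weight is at least the last coordinate of the current residual. By (a) and (b), the round ends either with residual zero or with more heavy vertices than it started with.

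A zero residual stays zero, so the residual vanishes after $d$ rounds. Adding the terms in (6) gives $f(p)$. There are $d^2$ descents and $d^2$ subtraction steps, which gives the stated counts. $\square$

### C. Sharing a table between stages

Many stages may request the same table entry. We therefore spread each entry over many routes in a network, and let the tokens compete for the routes.

**Lemma 4** (Simultaneous lookups). *For every $\ell\ge2$ there is an integer $N_0\le2^{c\ell}$ with the following property. For every table $\varphi:\{0,1\}^\ell\to\mathbb R$, a circuit with $O(N_0\ell^9)$ operations performs the lookups for $N_0$ arbitrary tokens.*

*Proof.* *Step 1: Encoding the table by tolls.* Put $b:=\lceil\log\ell\rceil$, $\theta:=2^b$, $\nu:=\lceil\ell/b\rceil$ and $\Delta:=\nu\theta$. Read an address $\beta$ as $\nu$ digits in base $\theta$, and prepend a coordinate equal to one. This gives a vector
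$$\chi(\beta)=e_0+\sum_{j=1}^\ell\beta_je_j\in\mathbb Z^{\nu+1},$$
where $e_0$ is the first unit vector and each other $e_j$ is a unit vector times a power of two.

Interpolation on $\{0,\dots,\theta-1\}^\nu$ followed by homogenization gives a homogeneous polynomial $P$ of degree $\Delta$ with $P(\chi(\beta))=\varphi(\beta)$. For every $y$, the coefficient of $i^\Delta$ in the polynomial $i\mapsto P(y+i\chi(\beta))$ is $P(\chi(\beta))$. Taking the $\Delta$-th finite difference yields
$$\varphi(\beta)=\sum_{i=0}^\Delta w_iP(y+i\chi(\beta)),\qquad w_i:=\frac{(-1)^{\Delta-i}}{i!\,(\Delta-i)!}.\tag{8}$$

Set $L:=\Delta(\ell+1)=O(\ell^3)$, $W:=2^{13}L\theta$ and
$$Y:=\{0,\dots,W-1\}^{\nu+1},\qquad N_0:=|Y|/(2^{13}L),$$
where $|Y|$ is the cardinality. Then $N_0$ is an integer and $\log N_0=O(\nu b)=O(\ell)$.

The network has layers $0,\dots,L$. Each is a copy of the grid $\{0,\dots,W+\Delta\theta-1\}^{\nu+1}$, which has at most $2|Y|$ points. The *route* of address $\beta$ from $y\in Y$ makes the moves
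$$\beta_1e_1,\ \dots,\ \beta_\ell e_\ell,\ e_0,$$
one per layer, and repeats this sequence $\Delta$ times. It stays in the grid. The edges of the network are the possible moves, so each node has at most two predecessors and two successors.

Give node $\xi$ of layer $i(\ell+1)$ the *toll* $w_iP(\xi)$, and give all other nodes toll zero. By (8), the tolls on any route of address $\beta$ sum to $\varphi(\beta)$.

*Step 2: One pass.* Place the tokens $\omega_k(1,\beta_k)$ at distinct, fixed nodes of $Y$ in layer $0$. Missing tokens and missing predecessors are represented by zero vectors. A node that receives tokens $t',t''$ of weights $\omega',\omega''$ computes
$$\epsilon':=(\omega'-\omega'')_+,\qquad\epsilon'':=(\omega''-\omega')_+,$$
and holds the token $\min(t',\epsilon'\mathbf 1)+\min(t'',\epsilon''\mathbf 1)$. Thus only the heavier token survives, with its excess weight.

If the next move depends on bit $j$, a node holding $t=\omega(1,\beta)$ sends $t^1:=\min(t,\omega\beta_j\mathbf 1)$ along $e_j$ and $t-t^1$ along the zero move. For the move $e_0$ it simply forwards $t$. The nonzero tokens consequently occupy disjoint paths. Each path is an initial segment of the route of an input token, and the weights along it do not increase.

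Next, pairs $(\alpha,\psi)$ travel backwards. A node in layer $L$ starts with its held weight as $\alpha$ and with $\psi=0$. Every other node adds the pairs returned by its successors. The node then adds $\alpha$ times its toll to $\psi$, and returns
$$\Big(\min(\alpha,\epsilon'),\ \max\big(-\Theta\epsilon',\min(\psi,\Theta\epsilon')\big)\Big)$$
to its first predecessor. The second predecessor is treated in the same way with $\epsilon''$. Here $\Theta$ bounds the sum of the absolute tolls along any path.

By backward induction, $\alpha\le\epsilon'+\epsilon''$ and $|\psi|\le\Theta\alpha$. Hence the predecessor whose token survived receives the whole pair, and the other receives zero.

At its starting node, token $k$ thus obtains a pair
$$(\alpha_k,\ \alpha_k\varphi(\beta_k)),\qquad0\le\alpha_k\le\omega_k.$$
We have $\alpha_k=\omega_k$ if its route meets no route of another token of positive weight. We add the second entry to output $k$ and reduce the weight to $\omega_k-\alpha_k$. A pass takes $O(|Y|L\ell)=O(N_0\ell^7)$ operations.

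*Step 3: Choosing the starting nodes.* A *pattern* of size $r\ge1$ is a set of $r$ token indices together with an address for each. Call a placement *bad* for the pattern if at least $r/2$ of its routes meet another of its routes.

Choose the placement as a uniformly random injection into $Y$, and reveal the starting nodes of the pattern in increasing order of index. Each starting node is uniform on at least $|Y|/2$ remaining points. In each layer, a route is displaced from its start by a vector that depends only on its address. The conditional probability that it meets an earlier route is therefore at most $2LN_0/|Y|=2^{-12}$.

It follows that at least $r/4$ routes meet an earlier route with probability at most $2^r(2^{-12})^{r/4}=4^{-r}$. The same bound holds in decreasing order of index. A bad placement implies one of these two events, so it has probability at most $2\cdot4^{-r}\le2^{-r}$.

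There are at most $(N_02^\ell)^r$ patterns of size $r$. Take $\tau:=\lceil\log N_0\rceil+\ell+2$ independent placements. The expected number of patterns for which all of them are bad is at most $\sum_{r\ge1}4^{-r}<1$. We can therefore fix $\tau$ placements such that no pattern is bad for all of them.

Perform one pass with each of these placements. Consider the pattern formed by the tokens that had positive weight before these passes. Addresses do not change and zero weights stay zero, so more than half of these tokens end with weight zero.

After $\lfloor\log N_0\rfloor+1$ repetitions all weights vanish, and output $k$ equals the original $\omega_k\varphi(\beta_k)$. The total number of passes is $O(\ell^2)$. $\square$

*Proof of Theorem 1.* Run $N_0$ copies of the circuit of Lemma 3 in parallel. Replace each of the $\Lambda$ groups of corresponding lookups by the circuit of Lemma 4. This computes $f^{\times N_0}$ with $O(N_0\Lambda\ell^9)$ operations.

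Use $\lceil N/N_0\rceil$ such batches, filling the last one with constant inputs. Since $\ell=O(\mu)$ and $\Lambda=O(m^3n\mu)$, Lemma 2 gives the result. $\square$

## IV. COMPACT MODELS FOR HYBRID SYSTEMS

### A. LC models of optimal order

An LC model that need not come from a convex program can guess the regions and the routes. This allows us to match the lower bound of Lemma 1 in fixed dimension.

**Theorem 2** (Complexity of multi-stage LC models). *For every $f$ as in Theorem 1,*
$$\log q\le\bar\kappa^{\rm LC}\le c\,(m+n)\,m^2\log(mnq).$$
*In particular, $\bar\kappa^{\rm LC}=\Theta(\log q)$ for fixed $m$ and $n$.*

*Proof.* Only the upper bound remains to be shown. We construct a system of linear inequalities in bounded real and binary unknowns. Its *size* is the number of unknowns plus the number of inequalities.

As in [2], such a system gives an LC model of the same size. A real unknown, shifted to be nonnegative, is a component of $w$ paired with $v=0$. A binary unknown is paired with $v=1-w$. An inequality is a component of $v$ whose partner occurs nowhere else. Because the unknowns are bounded, an equality that is imposed conditionally on a binary quantity takes two inequalities.

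Let $\Gamma_1,\dots,\Gamma_r\subset\mathbb R^{m+n}$ be the graphs of $f$ over the simplices of Section III-A. Repeat some of them so that $r=2^\ell$, where now $1\le\ell=O(m^2\log(mnq))$. We must express that each of $N$ points lies in $\bigcup_i\Gamma_i$.

*Step 1: Many points in one simplex.* Put $J:=2^r$ and index the coordinates of $\mathbb R^J$ by $\xi\in\{0,1\}^r$. Let $Z_j:=\operatorname{diag}((-1)^{\xi_j})$, and let $S_j$ be the permutation matrix that flips $\xi_j$. Then $S_j=HZ_jH$, where $H$ is the normalized Walsh–Hadamard matrix.

Conjugation by $S_i$ negates $Z_i$ and fixes every other $Z_j$. For real numbers $\varphi_1,\dots,\varphi_r$ and $\Phi:=\sum_j\varphi_jZ_j$, we therefore have
$$\varphi_iI=\tfrac12Z_i\,\big(\Phi-HZ_iH\,\Phi\,HZ_iH\big).\tag{9}$$
This is a matrix form of the two-query decoding rule for the Hadamard code.

Select $i$ by a binary vector $\delta\in\{0,1\}^r$ whose entries sum to one. The relation $x'=Z_ix$ says that $x'_\xi=x_\xi$ if $\delta^\top\xi=0$, and $x'_\xi=-x_\xi$ if $\delta^\top\xi=1$. This is a system of size $O(J)$. Multiplication by a fixed matrix needs no additional constraint. By (9), multiplying a bounded vector in $\mathbb R^J$ by the selected $\varphi_i$ also has size $O(J)$.

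Write each of $J$ points as a convex combination of the $d$ vertices of $\Gamma_i$, with unknown weights. This takes $d(m+n)$ such multiplications. Hence a system of size $O(d(m+n)J)$ expresses that $J$ points lie in a *common* $\Gamma_i$.

*Step 2: Grouping the points.* We use superconcentrators [20]. For every $k$ there is a directed acyclic graph with $k$ inputs, $k$ outputs and $O(k)$ edges, in which any two equally large sets of inputs and outputs are joined by vertex-disjoint paths.

For $j=0,\dots,\ell$, a *block* at level $j$ is a set of $J_j:=\ell^{\ell-j}J$ nodes. There is one block at level $0$, and we take $N:=J_0$. Every block at a level $j<\ell$ has $\ell+1$ child blocks. Level $j$ thus has $N(1+1/\ell)^j\le3N$ nodes.

Between a block and its children, insert two disjoint superconcentrators with $(\ell+1)J_{j+1}$ inputs each. Join every node of the block to its own input in each copy. Join the outputs of each copy bijectively to the nodes of the children. The resulting acyclic graph has $O(N\ell)$ edges.

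Give every node a point in a box containing the graph of $f$, and a binary variable indicating whether it is *active*. Give every edge a binary variable indicating whether it is *selected*. Impose the following conditions:

- The nodes at level $0$ are active and carry the points $(p_k,y_k)$.
- Every active node outside level $\ell$ has a selected outgoing edge.
- A selected edge has an active head, and its two ends carry equal points.
- The $J$ points in each block at level $\ell$ lie in a common $\Gamma_i$.

This system has size $O(N(m+n)(\ell+d))$. In any solution, following selected edges shows that $y_k=f(p_k)$.

Conversely, given $p_1,\dots,p_N$, label each $(p_k,f(p_k))$ by the $\ell$-bit index of a set $\Gamma_i$ containing it. We route the points so that the labels within a block at level $j$ share their first $j$ bits.

Suppose that such a block holds $k_0$ points with next bit zero and $k_1$ points with next bit one. Since $k_0+k_1\le\ell J_{j+1}$, we have
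$$\lceil k_0/J_{j+1}\rceil+\lceil k_1/J_{j+1}\rceil\le\ell+1.$$
The two groups can therefore be sent to disjoint sets of children, one group through each superconcentrator. At level $\ell$, fill the unused nodes of each block with a point of the appropriate $\Gamma_i$. Leave all other unused nodes inactive. This gives a solution.

The bound follows from $\bar\kappa^{\rm LC}\le\kappa_N^{\rm LC}/N$. $\square$

Unlike Theorem 1, this construction uses dense matrices and a horizon that is exponential in the number of simplices.

### B. The cost of convexity

The preceding results determine the size per stage of each individual system up to a polynomial, without fixing the dimension.

**Corollary 1** (Size per stage in arbitrary dimension). *For every $f$ as in Theorem 1,*
$$\rho\le\bar\kappa^{\rm LC}\le\bar\kappa^{\rm QP}\le c\rho^c.$$
*In particular, if $f$ has any LC model of size $k$, then $\bar\kappa^{\rm QP}\le ck^c$.*

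*Proof.* Let the rows of $U\in\mathbb R^{m_0\times m}$ and the columns of $V\in\mathbb R^{n\times n_0}$ be bases of the two spaces defining $m_0$ and $n_0$. The function $f-f_1$ vanishes somewhere. Along every segment in $\Omega$, its slopes lie in the range of $V$, and they are zero if the segment is parallel to $\ker U$. Hence
$$f(p)=f_1(p)+Vg(Up)$$
for a continuous PWA function $g:U\Omega\to\mathbb R^{n_0}$ with $q$ distinct local functions.

Apply Theorem 1 to $g$ and substitute $Up_k$ for its parameters. Each term $f_1(p_k)$ is generated by unconstrained variables $z'_k$ with cost $\frac12\|z_k'-f_1(p_k)\|^2$. The number of constraints per stage is then polynomial in $m_0$, $n_0$ and $\log q$ as $N\to\infty$. The remaining statements follow from Lemma 1(i). $\square$

### C. Optimal control problems

Consider an optimal control problem with dynamics $x_{k+1}=f(x_k,u_k)$ and constraints that imply $(x_k,u_k)\in\Omega$ for $k=0,\dots,N-1$. Keep all states and inputs as upper-level variables, and replace the dynamics by
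$$(x_1,\dots,x_N)=T\hat f\big((x_0,u_0),\dots,(x_{N-1},u_{N-1})\big),$$
where $\hat f$ solves the PQP of Theorem 1. The feasible trajectories and their costs are unchanged.

As in [1], this is a bilevel problem with a strictly convex lower level. In fixed dimension, the lower level now has $O\big((N+n_r^{c'})\log^{10}n_r\big)$ constraints and nonzero coefficients, for any polyhedral partition. The stagewise model of [1] has up to $2nn_rN$ constraints on a regular subdivision. The price is that the stages within a batch are coupled, so the usual banded structure is lost.

## V. CONCLUSION AND OUTLOOK

The size of an inverse optimization model is far from additive over time. In fixed dimension, a single stage of a continuous PWA system with $q$ distinct pieces can require order $\sqrt q$ constraints. Over long horizons, polylogarithmically many constraints per stage always suffice. For general LC models, the limiting size per stage is of order exactly $\log q$.

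Our constructions have large constants, and we have not bounded the magnitudes of their coefficients. We do not claim that they shorten solution times. For convex models in fixed dimension, the exponent of $\log q$ lies between $1$ and $10$. It remains open whether a strictly convex PQP can attain the order $\log q$ of Theorem 2.

## REFERENCES

[1] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. on Automatic Control*, 60(4):1064–1069, 2015.

[2] W. P. M. H. Heemels, B. De Schutter, and A. Bemporad, "Equivalence of hybrid dynamical models," *Automatica*, 37(7):1085–1091, 2001.

[3] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Inverse parametric convex programming problems via convex liftings," in *Proc. of the 19th IFAC World Congress*, 2014.

[4] A. Bemporad and M. Morari, "Control of systems integrating logic, dynamics, and constraints," *Automatica*, 35(3):407–427, 1999.

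[5] J. P. Vielma and G. L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Mathematical Programming*, 128:49–72, 2011.

[6] X. Li, K. Liu, and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862, 2026.

[7] L. Zanotti, "Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$," arXiv:2503.13001, 2025.

[8] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, "Nonlinear approximation and (deep) ReLU networks," *Constructive Approximation*, 55:127–172, 2022.

[9] A. E. Black, C. Hertrich, S. Kober, and G. Loho, "Two linear programs are better than one," arXiv:2610.15909, 2026.

[10] M. Liu, "Unbounded savings in the extension complexity of Cartesian products," arXiv:2611.33631, 2026.

[11] D. Uhlig, "On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements," *Mathematical Notes*, 15:558–562, 1974.

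[12] A. Potechin, "A note on amortized branching program complexity," in *Proc. of the Computational Complexity Conference*, 2017.

[13] J. Cook and I. Mertz, "Trading time and space in catalytic branching programs," in *Proc. of the Computational Complexity Conference*, 2022.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch codes and their applications," in *Proc. of the ACM Symp. on Theory of Computing*, 2004.

[15] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. of the ACM Symp. on Theory of Computing*, 1981.

[16] S. Fiorini, T. Rothvoß, and H. R. Tiwary, "Extended formulations for polygons," *Discrete & Computational Geometry*, 48(3):658–668, 2012.

[17] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge zur Algebra und Geometrie*, 43(1):297–302, 2002.

[18] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

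[19] D. M. Kane, S. Lovett, and S. Moran, "Generalized comparison trees for point-location problems," arXiv:1804.08237, 2018.

[20] N. Pippenger, "Superconcentrators," *SIAM Journal on Computing*, 6(2):298–304, 1977.
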